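# Second-Order Asymptotics of Successive Refinement Under Strong-Sense Perfect Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu, Yuan and Zhou found the first-order rate region of two-layer successive refinement when each reconstruction must have exactly the law of the source sequence. We determine the second-order region, under the joint excess-distortion probability, and prove a strong converse. The result covers finite-alphabet memoryless sources, any number of layers, and any rate of common randomness, from zero to unlimited. The second-order characterization requires each distortion level to exceed the least value compatible with the output law. It needs no differentiability or uniqueness assumption. The answer is the value of an optimal transport problem among Gaussian vectors, and in general it is not a normal approximation. We evaluate it for binary sources under Hamming distortion at nondegenerate distortion levels. With unlimited common randomness, a biased source is successively refinable to second order, and its second-order rates are negative at every excess-distortion probability in $(0,1)$. When common randomness is scarce, the uniform source has positive dispersion, although its classical dispersion is zero.

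## I. Introduction

A lossy code can have small distortion and still produce outputs that do not resemble samples of the source. The rate-distortion-perception (RDP) framework of Blau and Michaeli [1] therefore constrains the law of the output as well. The strictest such constraint, called strong-sense perfect perception in [2], asks that the whole reconstructed block be distributed as the source block. For one decoder, the first-order tradeoff among rate, distortion and common randomness is due to Saldi, Linder and Yüksel [3]; see also Wagner [4].

In successive refinement (SR) [5], [6], several decoders read longer and longer prefixes of one description. Zhang *et al.* [7] studied SR with per-symbol perception constraints. Yang, Liu, Yuan and Zhou [8, Theorem 1] obtained the two-layer region under strong-sense perfect perception, for expected distortion and unlimited common randomness. They deduced it from a first-order result for prescribed product output laws and limited common randomness [8, Lemma 3]. They left finite-blocklength analysis and multi-stage systems as future work.

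A first-order region does not tell how quickly the rates can approach their limits. Without perception constraints, the term of order $\sqrt n$ is known for one decoder [9], [10] and for SR [11], [12]. With a perception constraint, Günlü, Skorski and Poor [13] gave non-asymptotic achievability bounds for one decoder. We know of no earlier matching second-order bounds under strong-sense perfect perception, even for one decoder.

This paper determines the $\sqrt n$ term for any number of layers and any common randomness rate, and recovers [8, Theorem 1] as a consequence. Two effects arise that are absent from classical SR. The type of each reconstruction is forced to fluctuate, but the encoder may choose how these fluctuations are coupled with that of the source type. Also, a decoder that is short of common randomness must randomize privately, and this perturbs the distortion in a way the encoder cannot observe.

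Several of our ideas have precedents. Couplings of Gaussian type fluctuations appear in Yu's central limit theorem for Strassen's transport problem [14], which has no rate constraint. Type-dependent test channels were used for coding with side information by Li and Li [15], and exact second-order results for such problems were obtained by Zhou [16] and Cao [17]. Cao emphasizes that a converse must recover an allocation fixed before the decoder noise is realized and then apply a conditional normal approximation. Our converse has the same outline. In those works the noise comes from a given memoryless channel, whereas here the code designer chooses its $n$-letter law. To handle this, we combine the change of measure of Tyagi and Watanabe [18] with the pinning argument of Montanari [19] and Raghavendra and Tan [20].

## II. Problem Formulation and Definitions

### Notation

Logarithms are natural, $[a]:=\{1,\dots,a\}$, and $H_{\rm b}$ is the binary entropy function. For $v\ge0$, $\Phi_v$ is the distribution function of $\mathcal N(0,v)$, and $\Phi:=\Phi_1$. Thus $\Phi_0(x)=1\{x\ge0\}$, and $(v,x)\mapsto\Phi_v(x)$ is upper semicontinuous. We identify a letter with its point mass and a distribution with its probability vector. The symbol $c$ denotes constants that depend only on the number of layers, the prescribed laws and the distortion measures.

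### A. Problem Formulation

Fix $L\ge1$ and distributions $\psi_0,\dots,\psi_L$ with finite supports $\mathcal X_0,\dots,\mathcal X_L$. The source is $X_0^n\sim\psi_0^n$. Decoder $j\in[L]$ receives the first $j$ messages and must output $X_j^n\sim\psi_j^n$. Strong-sense perfect perception is the case $\psi_0=\dots=\psi_L=P_X$.

Decoder $j$ has a distortion measure $\Delta_j:\mathcal X_0\times\mathcal X_j\to[0,\infty)$ and a distortion level $D_j$. We extend $\Delta_j$ bilinearly to vectors by $\Delta_j(a,b):=\sum_{x,y}a(x)b(y)\Delta_j(x,y)$, and write
$$\Delta_j^{(n)}:=\frac1n\sum_{t\in[n]}\Delta_j(X_{0,t},X_{j,t}).$$
Let $D_j^{\min}$ be the minimum of $\mathbb E\Delta_j(X_0,X_j)$ over couplings of $\psi_0$ and $\psi_j$. Under perfect perception with $\Delta_j(x,x)=0$, we have $D_j^{\min}=0$.

### B. Definitions

**Definition 1.** An $(n,M_1,\dots,M_L,M_{\rm c})$-code uses a variable $K$ that is uniform on $[M_{\rm c}]$ and independent of $X_0^n$. A stochastic encoder maps $(X_0^n,K)$ to $S^L\in[M_1]\times\dots\times[M_L]$. Stochastic decoders, with independent private randomness, map $(S^j,K)$ to $X_j^n$. We require $X_j^n\sim\psi_j^n$ exactly, for every $j$. The success probability of the code is
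$$P_{\rm s}:=\Pr\{\Delta_j^{(n)}\le D_j\text{ for all }j\in[L]\}.$$

As in [8], rates are cumulative. Throughout, $R=(R_1,\dots,R_L,R_{\rm c})$ satisfies
$$0\le R_1\le\dots\le R_L<\infty,\qquad 0\le R_{\rm c}\le\infty. \tag{1}$$
The value $R_{\rm c}=\infty$ means that $K$ may be any variable independent of the source. In that case the coordinates with subscript ${\rm c}$ are deleted from all tuples.

Call $\ell=(\ell_1,\dots,\ell_L,\ell_{\rm c})$ *admissible* if $R+t\ell$ satisfies (1) for all small $t>0$. This only reflects the fact that alphabet sizes are at least one. If the inequalities in (1) are strict, every $\ell$ is admissible.

**Definition 2.** A sequence of codes has second-order rates $\ell$ at $R$ if, for all $j\in[L]$,
$$\log(M_1\cdots M_j)\le nR_j+\sqrt n\,\ell_j+o(\sqrt n),\qquad \log M_{\rm c}\le nR_{\rm c}+\sqrt n\,\ell_{\rm c}+o(\sqrt n). \tag{2}$$
It has first-order rates $R$ if (2) holds with $o(n)$ in place of $o(\sqrt n)$. For $\varepsilon\in(0,1)$, the second-order region $\mathcal L(\varepsilon)$ is the set of admissible $\ell$ for which some sequence satisfying (2) has $\liminf P_{\rm s}\ge1-\varepsilon$.

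## III. Main Result

A *test channel* is a law
$$\nu=P_{U^L}\,P_{X_0|U^L}\prod_{j\in[L]}P_{X_j|U^j}$$
with finite auxiliary alphabets. Its marginals need not equal the $\psi_i$. Below, $(i,j)$ ranges over the pairs with $j\in[L]$ and $i\in\{0\}\cup\{j,\dots,L\}$. Put
$$R_{0j}:=R_j,\quad M_{0j}:=M_1\cdots M_j,\qquad R_{ij}:=R_j+R_{\rm c},\quad M_{ij}:=M_{\rm c}M_{0j}\quad(i\ge1).$$
Let $h_j(x,p,q):=\sum_yq(y)\Delta_j(x-p,y-q)^2$, which is the variance of $\Delta_j(x-p,Y)$ for $Y\sim q$. Define
$$\begin{aligned}
C_{ij}(\nu)&:=I(X_i;U^j)+D(P_{X_i}\|\psi_i)=\mathbb E\,D(P_{X_i|U^j}\|\psi_i),\\
d_j(\nu)&:=\mathbb E\,\Delta_j(X_0,X_j)=\mathbb E\,\Delta_j(P_{X_0|U^j},P_{X_j|U^j}),\\
v_j(\nu)&:=\mathbb E\,h_j(X_0,P_{X_0|U^j},P_{X_j|U^j}).
\end{aligned}\tag{3}$$

Let $q=(q_0,\dots,q_L)$ be distributions and let $R',D'$ be real vectors. We say that $\nu$ *realizes* $(q,R',D')$ if $P_{X_i}=q_i$, $C_{ij}(\nu)\le R'_{ij}$ and $d_j(\nu)\le D'_j$ for all indices. The set $\mathcal C$ of realizable tuples is closed and convex, and auxiliary alphabets of bounded size suffice (Lemma 5).

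Let $z:=(\psi,R,D)$. When $z\in\mathcal C$, let $\mathcal M$ be the set of test channels that realize $z$, and put
$$\mathcal V:=\{(v_1(\nu),\dots,v_L(\nu)):\nu\in\mathcal M\},\qquad \mathcal T:=\operatorname{cl}\{\lambda(z'-z):\lambda\ge0,\ z'\in\mathcal C\}.$$
Thus $\mathcal T$ is the tangent cone of $\mathcal C$ at $z$. Its elements $(g,\ell,\delta)$ are perturbations of the marginals, the rates and the distortions. Finally, define
$$s_\ell(g):=\sup\Big\{\prod_{j\in[L]}\Phi_{v_j}(-\delta_j):\ (g,\ell,\delta)\in\mathcal T,\ v\in\mathcal V\Big\},\qquad \Psi(\ell):=\sup\mathbb E\,s_\ell(G). \tag{4}$$
An empty supremum is zero. The last supremum is over all couplings $G=(G_0,\dots,G_L)$ of the laws $\mathcal N(0,\operatorname{diag}(\psi_i)-\psi_i\psi_i^{\mathsf T})$.

**Theorem 1.** *Let $R$ satisfy (1).*

*(a) If $z\notin\mathcal C$, every sequence of codes with first-order rates $R$ has $P_{\rm s}\to0$.*

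*(b) Suppose that $z\in\mathcal C$ and $D_j>D_j^{\min}$ for all $j$, and let $\ell$ be admissible. Every sequence of codes satisfying (2) has $\limsup P_{\rm s}\le\Psi(\ell)$, and some such sequence has $P_{\rm s}\to\Psi(\ell)$. Hence*
$$\mathcal L(\varepsilon)=\{\ell\text{ admissible}:\ \Psi(\ell)\ge1-\varepsilon\}.$$

Section V contains the proof. Three remarks are in order.

Firstly, Theorem 1 implies that $z\in\mathcal C$ is the exact first-order condition under expected distortion (Section V-A). For $L=2$, $R_{\rm c}=\infty$ and $\psi_i=P_X$, this is [8, Theorem 1].

Secondly, (4) describes an optimal strategy. The encoder sees the deviation $G_0$ of the source type and draws deviations $G_1,\dots,G_L$ for the output types. It then chooses a test channel and mean distortions $D+\delta/\sqrt n$. Afterwards, decoder $j$ adds an independent, asymptotically Gaussian distortion error of variance $v_j/n$. The cone formulation covers corners of the region and multiple optimizers.

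Thirdly, the decoder noise drops out when common randomness is unlimited.

**Corollary 2.** *Let $R_{\rm c}=\infty$ in Theorem 1(b). Then*
$$\Psi(\ell)=\sup\Pr\{(G,\ell,0)\in\mathcal T\}. \tag{5}$$
*Suppose further that $L=1$, that $D_1^{\min}<D_1<\Delta_1(\psi_0,\psi_1)$, and that $R_1$ is the minimum of $I(X_0;X_1)$ over couplings of $\psi_0,\psi_1$ with distortion at most $D_1$. The minimizer has the form*
$$P^*(x,y)=\psi_0(x)\psi_1(y)\,e^{f_0(x)+f_1(y)-\theta\Delta_1(x,y)},\qquad\theta>0. \tag{6}$$
*With $\sigma_i^2:=\operatorname{Var}_{\psi_i}(f_i)$,*
$$\Psi(\ell_1)=\inf_{a\in\mathbb R}\big[\Phi_{\sigma_0^2}(a)+\Phi_{\sigma_1^2}(\ell_1-a)\big]. \tag{7}$$
*If also $\psi_0=\psi_1$ and $\Delta_1$ is symmetric, the least element of $\mathcal L(\varepsilon)$ is $2\sigma_0\Phi^{-1}\big(\frac{1-\varepsilon}2\big)\le0$.*

## IV. Numerical Examples

Both examples use Hamming distortion and strong-sense perfect perception. Corollaries 2–4 are proved in Appendices A–C.

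The first example is that of [8, Section IV]. Let $P_X={\rm Bern}(\rho)$ with $0<\rho<1/2$, and put $D_{\max}:=2\rho(1-\rho)$. For $0<D<D_{\max}$, the RDP function is
$$\varphi_\rho(D)=H_{\rm b}(\rho)-(1-\rho)H_{\rm b}\Big(\frac D{2(1-\rho)}\Big)-\rho H_{\rm b}\Big(\frac D{2\rho}\Big).$$
Define
$$\kappa(D):=\log\frac{1-\rho}\rho-\frac12\log\frac{1-\rho-D/2}{\rho-D/2}>0.$$

**Corollary 3.** *Let $R_{\rm c}=\infty$, $0<D_L<\dots<D_1<D_{\max}$ and $R_j=\varphi_\rho(D_j)$. Then*
$$\mathcal L(\varepsilon)=\Big\{\ell:\ \ell_j\ge2\kappa(D_j)\sqrt{\rho(1-\rho)}\;\Phi^{-1}\Big(\frac{1-\varepsilon}2\Big)\text{ for all }j\Big\}.$$

All layers therefore attain their one-decoder optima simultaneously, to second order. The table gives the optimal values of $\log(M_1\cdots M_j)$ in nats for $\rho=0.25$ and $\varepsilon=0.1$. The classical values follow from [11], [12]. The omitted $o(\sqrt n)$ terms can be significant at moderate $n$.

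| | No perception constraint | Strong-sense perfect perception |
|---|---|---|
| $D_1=0.2$ | $0.0619n+0.610\sqrt n$ | $0.0996n-0.040\sqrt n$ |
| $D_2=0.1$ | $0.2373n+0.610\sqrt n$ | $0.2535n-0.051\sqrt n$ |

For the second example, let $P_X$ be uniform on $\{-1,1\}$. Put $\iota(a):=\log2-H_{\rm b}(\frac{1-a}2)$, and let $\alpha:[0,\log2]\to[0,1]$ be the inverse of $\iota$ on $[0,1]$.

**Corollary 4.** *Let $0<R_1<\dots<R_L$, $R_{\rm c}\ge0$ and $R_L+R_{\rm c}<\log2$. Put $\alpha_j:=\alpha(R_j)$, $\beta_j:=\alpha(R_j+R_{\rm c})$ and $D_j:=(1-\alpha_j\beta_j)/2$. Then $z\in\mathcal C$ and, for admissible $\ell$,*
$$\Psi(\ell)=\prod_{j\in[L]}\Phi\Bigg(\frac{m_j(\ell)}{\sqrt{(1-\alpha_j^2)(1-\beta_j^2)}}\Bigg),\qquad m_j(\ell):=\frac{\beta_j\ell_j}{\operatorname{artanh}\alpha_j}+\frac{\alpha_j(\ell_j+\ell_{\rm c})}{\operatorname{artanh}\beta_j}.$$

This source has zero dispersion in classical lossy coding [10]. Here its dispersion is positive and comes entirely from the decoders. Each factor is the one-decoder optimum, so rates that give each decoder alone success probability $1-\varepsilon$ give joint success probability only $(1-\varepsilon)^L$.

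## V. Proof of Theorem 1

Section V-A collects properties of $\mathcal C$ and derives the first-order result from Theorem 1. Section V-B proves achievability, and Section V-C proves both converses.

### A. Preliminary Results and Specialization

The *profile* of a test channel is the vector consisting of its marginals and the quantities (3). A sequence of test channels is *asymptotically feasible* if its marginals tend to $\psi$, $\limsup C_{ij}\le R_{ij}$ and $\limsup d_j\le D_j$. Put $c_0:=1+\max_{i,x}\log(1/\psi_i(x))$ and $R^\circ:=(R_1+c_0,\dots,R_L+c_0,R_{\rm c})$. Interiors are taken in the affine space where each $q_i$ sums to one.

**Lemma 5.**

1. *Profiles are affine under time sharing. They form a compact convex set, and auxiliary alphabets of size $c$ suffice to attain them. Hence $\mathcal C$ is closed and convex, and $\mathcal V$ is compact.*
2. *Every limit point of the profiles of an asymptotically feasible sequence is the profile of a test channel that realizes $z$.*
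3. *If $D'_j>D_j^{\min}$ for all $j$, then $(\psi,R^\circ,D')$ is interior to $\mathcal C$.*
4. *If $z\in\mathcal C$, then $s_\ell$ is upper semicontinuous, and so measurable.*

**Lemma 6.** *If $z\in\mathcal C$, each layer $j$ has at least one of the following properties:*

- *it is **tight**: $R_{\rm c}<\infty$ and $C_{jj}(\nu)=R_j+R_{\rm c}$ for all $\nu\in\mathcal M$;*
- *it is **noiseless**: $v_j(\nu)=0$ for all $\nu\in\mathcal M$;*
- *it is **free**: $(0,0,-e_j)\in\mathcal T$, where $e_j$ is the $j$th unit vector.*

The proofs are in Appendices D and E. Since $\mathcal T$ is a convex cone, $\delta_j$ can be sent to $-\infty$ in (4) for every free layer. Therefore
$$s_\ell(g)\ge\prod_{j\text{ not free}}\Phi_{v_j}(-\delta_j)\qquad\text{whenever }(g,\ell,\delta)\in\mathcal T,\ v\in\mathcal V. \tag{8}$$

We now justify the first remark after Theorem 1. Let $z\in\mathcal C$. By Lemma 5, the open segment from $z$ to $(\psi,R^\circ,D+\mathbf 1)$ is interior to $\mathcal C$. At its points the tangent cone is the whole space, so $\Psi\equiv1$. Theorem 1(b) and a diagonal argument give codes with first-order rates $R$ and $\limsup\mathbb E\Delta_j^{(n)}\le D_j$.

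Conversely, suppose such codes exist, and fix $\eta>0$. Independent repetitions of one sufficiently long code have rates at most $R+\eta\mathbf 1$, and they have $P_{\rm s}\to1$ at the levels $D+\eta\mathbf 1$. Theorem 1(a) and closedness give $z\in\mathcal C$.

When $R_{\rm c}=\infty$, data processing shows that $U_j=X_j$ is optimal. The rate constraints become $R_j\ge I(X_0;X_1,\dots,X_j)$, as in [8, Theorem 1].

### B. Achievability Proof

For a tuple $\tau=(\tau_0,\dots,\tau_L)$ of $n$-types, a *$\tau$-code* is a code as in Definition 1 with each $\psi_i^n$ replaced by the uniform law on the type class of $\tau_i$. Such codes exist for all sizes, since the decoders may ignore their inputs.

**Lemma 7.** *Let $\nu_n$ be test channels on fixed alphabets, with marginals $\tau^{(n)}$, under which the laws of $(U^L,X_0)$ and of each $(U^j,X_j)$ are $n$-types. Suppose that $v(\nu_n)\to v$ and that, for some $\gamma'>0$ and all large $n$,*
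$$\log M_{ij}\ge nI(X_i;U^j)+\gamma'\sqrt n,\qquad d_j(\nu_n)\le D_j+(\delta_j-\gamma')/\sqrt n.$$
*Then there are $\tau^{(n)}$-codes of these sizes with $\liminf P_{\rm s}\ge\prod_j\Phi_{v_j}(-\delta_j)$.*

Lemma 7 is proved in Appendix F.

#### 1) Codes for fixed types

Fix $\gamma>0$ and choose
$$M_1=\big\lceil e^{nR_1+\sqrt n(\ell_1+2\gamma c_0)}\big\rceil,\quad M_j=\big\lceil e^{n(R_j-R_{j-1})+\sqrt n(\ell_j-\ell_{j-1})}\big\rceil\ (j\ge2),\quad M_{\rm c}=\big\lceil e^{nR_{\rm c}+\sqrt n\ell_{\rm c}}\big\rceil.$$
If $R_{\rm c}=\infty$, take $M_{\rm c}=\lceil e^{nc_0}\rceil$. By admissibility the exponents are eventually nonnegative, so each ceiling costs at most a factor of two. Let $s_n(\tau)$ be the largest success probability of a $\tau$-code of these sizes. We claim that
$$g_n:=\sqrt n(\tau^{(n)}-\psi)\to g\quad\Longrightarrow\quad\liminf s_n(\tau^{(n)})\ge s_\ell(g). \tag{9}$$

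To prove this, fix $(g,\ell,\delta)\in\mathcal T$ and $\nu^*\in\mathcal M$. Choose $0<a_0<\min_j(D_j-D_j^{\min})$. The point $z^\circ:=(\psi,R^\circ,D-a_0\mathbf 1)$ is interior to $\mathcal C$, so
$$w:=(g,\ell,\delta)+\gamma(z^\circ-z)$$
is interior to $\mathcal T$. A convex set and its closure have the same interior. Hence $w$ is interior to a simplex whose vertices have the form $\lambda(z'-z)$ with $\lambda\ge0$ and $z'\in\mathcal C$. By convexity, there is $t_0>0$ such that $z+t_0w'\in\mathcal C$ for all $w'$ near $w$.

Apply this to $w_n:=(g_n,\ell,\delta)+\gamma(z^\circ-z)$. Take a test channel on bounded alphabets that realizes $z+t_0w_n$, and time-share it with $\nu^*$, giving it weight $1/(t_0\sqrt n)$. The mixture realizes $z+w_n/\sqrt n$. In particular, its marginals are exactly $\tau^{(n)}$. Its variance vector tends to $v(\nu^*)$.

It remains to round. First round the law of $(U^L,X_0)$ to an $n$-type with the same $X_0$-marginal. Next, for each $j$, replace each entry $a$ of $nP_{U^jX_j}$ by $\max\{\lfloor a\rfloor-k,0\}$. For a large enough constant integer $k$, the row and column sums do not exceed the counts prescribed by the rounded law of $U^j$ and by $\tau_j^{(n)}$. The row and column deficits are bounded integers with equal totals, so they can be filled.

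All probabilities have moved by $O(1/n)$. The mutual informations therefore move by $O(n^{-1}\log n)$. The quantities $d_j$ and $v_j$ are Lipschitz in these probabilities and move by $O(1/n)$. Lemma 7 now applies with any $0<\gamma'<\gamma\min\{a_0,c_0\}$. Taking the supremum over $\delta$ and $\nu^*$ proves (9).

#### 2) Coupling the types

Fix a coupling $G$ as in (4). For each $i$, the central limit theorem and Skorokhod's theorem couple $G_i$ with a random type $T_i$, distributed as the type of a sample from $\psi_i^n$, so that $\sqrt n(T_i-\psi_i)-G_i\to0$ in probability. Gluing these couplings to the law of $G$ defines a joint law of $T=(T_0,\dots,T_L)$.

The encoder computes the source type $T_0$ and draws $(T_1,\dots,T_L)$ from their conditional law given $T_0$. It appends $T$ to the first message, at a cost of $O(\log n)$ nats. Given $T$, the source is uniform on its type class, and all terminals use an optimal $T$-code.

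Each $X_j^n$ has the correct type distribution and is uniform given its type. Hence $X_j^n\sim\psi_j^n$ exactly. By (9) and Fatou's lemma, applied along almost surely convergent subsequences,
$$\liminf P_{\rm s}=\liminf\mathbb E\,s_n(T)\ge\mathbb E\,s_\ell(G).$$
A diagonal argument over $\gamma\downarrow0$ and over couplings gives a sequence that satisfies (2) and has $\liminf P_{\rm s}\ge\Psi(\ell)$.

### C. Converse Proof

Fix a sequence of codes, with joint laws $P$, and pass to a subsequence on which $P_{\rm s}$ tends to its limit superior.

If $R_{\rm c}=\infty$, we may still assume that $K$ is finite, though not uniform. Indeed, the code is a mixture of finitely many deterministic encoder-decoder tuples, and the index of the tuple can serve as $K$.

#### 1) Revealing the types and a few coordinates

Let $T_i$ be the type of $X_i^n$, let $G^{(n)}:=\sqrt n(T-\psi)$, and let $\xi_t:=(X_{0,t},\dots,X_{L,t})$. For $\mathcal A\subseteq[n]$, put
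$$W_j:=(K,S^j,T,\xi_{\mathcal A}).$$
Let $\lambda_j$ be the largest eigenvalue of the conditional covariance matrix, given $W_j$, of the indicator vector $(X_{i,t})_{i,t}$.

**Lemma 8.** *One can choose $\mathcal A$ with $|\mathcal A|\le\lceil n^{1/4}\rceil$ so that $\mathbb E\lambda_j=o(n)$ for all $j$.*

*Proof.* This is the pinning argument of [19], [20]. Let $m=\lceil n^{1/4}\rceil$. For any indices $t_0,\dots,t_m$, the chain rule gives
$$\sum_{j\in[L]}\sum_{k\in[m]}I(\xi_{t_0};\xi_{t_k}\mid K,S^j,T,\xi_{t_1},\dots,\xi_{t_{k-1}})\le c.$$
Average over independent uniform indices. For some $k$ and some $\mathcal A=\{t_1,\dots,t_{k-1}\}$, we obtain $\sum_j\sum_{s,t}I(\xi_s;\xi_t|W_j)\le cn^2/m$. By Pinsker's inequality, the squared Frobenius norm of each conditional covariance matrix has mean at most $cn^2/m$. That norm bounds $\lambda_j$. ∎

The variables $T$ and $\xi_{\mathcal A}$ restrict each sequence separately, so the factorization of the code's law survives conditioning on them. For every $j$,
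$$X_1^n,\ \dots,\ X_j^n\ \text{ and }\ (W_L,X_0^n,X_{j+1}^n,\dots,X_L^n)\ \text{ are mutually independent given }W_j. \tag{10}$$
Put $\Omega:=(W_L,X_0^n)$. Given $\Omega$, the reconstructions are independent, and $X_j^n$ has law $P_{X_j^n|W_j}$. Define the random distributions
$$p_{j,t}:=P_{X_{0,t}|W_j},\qquad q_{j,t}:=P_{X_{j,t}|W_j},\qquad r_{j,t}:=P_{X_{j,t}|W_jX_j^{t-1}}.$$
Define $N_j$ and $A_j$ by
$$N_j:=\frac1{\sqrt n}\sum_t\Delta_j(X_{0,t}-p_{j,t},\,X_{j,t}-r_{j,t}),\qquad \sqrt n\,(\Delta_j^{(n)}-D_j)=A_j+N_j. \tag{11}$$
Also put
$$Q_j:=\frac1n\sum_th_j(X_{0,t},p_{j,t},r_{j,t}),\qquad V_j:=\frac1n\sum_th_j(X_{0,t},p_{j,t},q_{j,t}).$$
Given $\Omega$, the variable $N_j$ is a sum of martingale differences bounded by $c/\sqrt n$, and their conditional variances add up to $Q_j\le c$. Both $V_j$ and $G^{(n)}$ are functions of $\Omega$.

#### 2) Single-letterization on an event

Let $E=E_n$ be events whose probabilities are bounded away from zero. A prime denotes conditioning on $E$. Let $J$ be an independent uniform index in $[n]$, and put
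$$U_j:=(J,W_j,X_1^{J-1},\dots,X_j^{J-1}),\qquad \bar U_j:=(J,W_j).$$
Let $\nu$ be the test channel in which $(U^L,X_0)$ has the $P'$-law of $(U^L,X_{0,J})$ and the $j$th output kernel is $P'_{X_{j,J}|U_j}$. Define $\bar\nu$ in the same way from the $\bar U_j$.

**Lemma 9.** *Both test channels have marginals $\psi+\mathbb E'G^{(n)}/\sqrt n$. Moreover,*
$$C_{ij}(\bar\nu)\le C_{ij}(\nu)\le\tfrac1n\log M_{ij}+o(n^{-1/2}), \tag{12}$$
$$d_j(\nu)=D_j+\frac{\mathbb E'A_j+o(1)}{\sqrt n}, \tag{13}$$
$$d_j(\bar\nu)=d_j(\nu)+o(1),\qquad v_j(\bar\nu)=\mathbb E'V_j+o(1), \tag{14}$$
$$\mathbb E'|Q_j-V_j|\le c\sqrt{C_{jj}(\nu)-C_{jj}(\bar\nu)}+o(1). \tag{15}$$

*Proof.* The variable $U_j$ determines $U^j$, and under $\nu$ the pair $(U_j,X_j)$ has the $P'$-law of $(U_j,X_{j,J})$. The same holds for $\bar\nu$. This gives the marginals, and it shows that the quantities (3) can be computed from $P'$.

Let $b:=D(P'\|P)=-\log P(E)=O(1)$. A conditional mutual information that vanishes under $P$ is at most $b$ under $P'$. Put $Y:=(X_k^n)_{k\in[j]\setminus\{i\}}$. Since conditioning reduces entropy,
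$$\begin{aligned}
nC_{ij}(\nu)&\le\mathbb E'[-\log\psi_i^n(X_i^n)]-H'(X_i^n|W_j,Y)\\
&=D(P'_{X_i^n}\|\psi_i^n)+I'(X_i^n;W_j)+I'(X_i^n;Y|W_j).
\end{aligned}$$
The first term is at most $b$ because $X_i^n\sim\psi_i^n$ under $P$. The third is at most $b$ by (10). The second is at most $\log M_{ij}+O(n^{1/4})$; for $i=0$ this uses $I'(X_0^n;K)\le b$. Together with data processing, this proves (12).

Now fix $j$ and abbreviate $p_{j,J},q_{j,J},r_{j,J}$ to $p,q,r$. Let $\tilde p,\tilde q$ be the $P'$-conditional laws of $X_{0,J},X_{j,J}$ given $U_j$, and let $\bar p,\bar q$ be those given $\bar U_j$. Write $\|\cdot\|_2$ for the $L^2(P')$ norm. We claim that
$$\|\tilde q-r\|_2=O(n^{-1/2}),\qquad\|\tilde p-p\|_2+\|\bar p-p\|_2+\|\bar q-q\|_2=o(1). \tag{16}$$

By (10), $r$ is the $P$-conditional law of $X_{j,J}$ given $U_j$. The chain rule and data processing give $n\,\mathbb E'D(\tilde q\|r)\le b$. Pinsker's inequality yields the first bound.

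For the second, let $\zeta:=(X_{0,t}-p_{j,t})_t$ and $\mathcal G:=\sigma(W_j,X_1^n,\dots,X_j^n)$. By (10), given $\mathcal G$, the vector $\zeta$ is centered and has covariance at most $\lambda_jI$. Cauchy–Schwarz gives $|\mathbb E'[\zeta|\mathcal G]|^2\le\lambda_j/P(E|\mathcal G)$. Hence
$$\mathbb E'\big|\mathbb E'[\zeta|\mathcal G]\big|^2\le\mathbb E\lambda_j/P(E)=o(n).$$
Jensen's inequality in each coordinate now bounds $\tilde p-p$ and $\bar p-p$. The same argument with $\zeta=(X_{j,t}-q_{j,t})_t$ and $\mathcal G=\sigma(W_j)$ bounds $\bar q-q$. This proves (16).

Both $p$ and $r$ are functions of $U_j$. Expanding (11) therefore gives
$$D_j+\frac{\mathbb E'A_j}{\sqrt n}=\mathbb E'\big[\Delta_j(\tilde p,r)+\Delta_j(p,\tilde q)-\Delta_j(p,r)\big]=d_j(\nu)-\mathbb E'\Delta_j(\tilde p-p,\tilde q-r).$$
The last term is $o(n^{-1/2})$ by (16), which proves (13).

By (16), both $d_j(\nu)$ and $d_j(\bar\nu)$ equal $\mathbb E'\Delta_j(p,X_{j,J})+o(1)$. Also $v_j(\bar\nu)=\mathbb E'h_j(X_{0,J},\bar p,\bar q)$, and $h_j$ is Lipschitz. This proves (14).

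Finally, $C_{jj}(\nu)-C_{jj}(\bar\nu)=\mathbb E'D(\tilde q\|\bar q)$, while
$$\mathbb E'|Q_j-V_j|\le c\|r-q\|_2\le c\|\tilde q-\bar q\|_2+o(1).$$
Pinsker's inequality gives (15). ∎

Since $\mathbb E|G^{(n)}|=O(1)$, the marginals in Lemma 9 tend to $\psi$.

Part (a) of Theorem 1 follows. If $\lim P_{\rm s}>0$, let $E$ be the success event. On it $A_j\le-N_j$, so $\mathbb E'A_j$ is bounded above. By (12) and (13), $\nu$ is asymptotically feasible, and Lemma 5 gives $z\in\mathcal C$.

From now on, assume (2) and $z\in\mathcal C$.

#### 3) Conditional normality of the noise

Let $\pi_j:=P(A_j+N_j\le0\mid\Omega)$, so that $P_{\rm s}=\mathbb E\prod_j\pi_j$. Fix $\eta\in(0,1/2)$ and put $F:=\{\min_j\pi_j\ge2\eta\}$. We shall prove
$$\lim P_{\rm s}\le\Psi(\ell)+(L+2)\eta. \tag{17}$$
This is immediate if $\liminf P(F)=0$, so assume that $P(F)$ is bounded away from zero.

We have $\operatorname{Var}(\Delta_j^{(n)}|\Omega)\le c\lambda_j/n$. On $F$, Chebyshev's inequality therefore gives
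$$\mathbb E[\Delta_j^{(n)}|\Omega]\le D_j+\sqrt{c\lambda_j/(\eta n)}.$$
Let $E\subseteq F$ be $\Omega$-measurable events with probabilities bounded away from zero. Then $\mathbb E'N_j=0$, so Lemma 8 gives $\mathbb E'A_j\le o(\sqrt n)$. By Lemma 9, both $\nu$ and $\bar\nu$ are asymptotically feasible. Lemma 5 and (14) yield
$$\operatorname{dist}(\mathbb E[V|E],\mathcal V)\to0. \tag{18}$$

Take $E=F$. If layer $j$ is tight, then $C_{jj}(\nu)$ and $C_{jj}(\bar\nu)$ both tend to $R_j+R_{\rm c}$, so the right side of (15) tends to zero. If layer $j$ is noiseless, then $\mathbb E'V_j\to0$. In that case $\mathbb E'Q_j\to0$ as well, because $h_j$ is concave in its last argument and $\mathbb E[r_{j,t}|\Omega]=q_{j,t}$. By Lemma 6, every layer that is not free therefore satisfies
$$\mathbb E\big[|Q_j-V_j|\,1_F\big]\to0. \tag{19}$$

We use the martingale central limit theorem in the following form [21, Corollary 3.1]. A sum of $n$ martingale differences bounded by $c/\sqrt n$ converges in law to $\mathcal N(0,v)$ if the sum of their conditional variances converges in probability to the constant $v\ge0$.

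On $F$, let $\Lambda_j$ be the Lévy distance between $\mathcal N(0,V_j)$ and the law of $N_j$ given $\Omega$. Off $F$, put $\Lambda_j=0$. If $j$ is not free, then $\Lambda_j\to0$ in probability. Otherwise, by (19), we could choose values of $\Omega$ along a subsequence for which $\Lambda_j$ stays bounded away from zero, $\mathbb E[|Q_j-V_j|\mid\Omega]\to0$, and $V_j$ converges. This would contradict the theorem just quoted.

#### 4) Fixing the mean distortions before the noise

The variable $A_j$ may depend on $N_j$, so we replace it by a function of $\Omega$. Choose a constant $B$ such that $P(|N_j|>B\mid\Omega)\le\eta$ always. On $F$, define
$$\delta_j:=\min\{a\ge-B:\ P(A_j\le a\mid\Omega)\ge\eta\},$$
and put $\delta_j=0$ off $F$. On $F$ we have $P(A_j\le B|\Omega)\ge\pi_j-\eta\ge\eta$, so $|\delta_j|\le B$.

If $\delta_j>-B$, then $P(A_j<\delta_j|\Omega)\le\eta$. If $\delta_j=-B$, then $P(N_j\le-\delta_j|\Omega)\ge1-\eta$. In both cases, on $F$,
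$$\pi_j\le\eta+P(N_j\le-\delta_j\mid\Omega)\le\eta+\Lambda_j+\Phi_{V_j}(\Lambda_j-\delta_j). \tag{20}$$
The $A_j$ are independent given $\Omega$, so on $F$ we also have
$$P(A_j\le\delta_j\text{ for all }j\mid\Omega)\ge\eta^L. \tag{21}$$

Pass to a subsequence on which $(G^{(n)},\delta,V,1_F)$ converges in law to some $(G,\delta^*,V^*,\chi)$. The exact marginal laws and the central limit theorem make $G$ a coupling as in (4). We claim that
$$(G,\ell,\delta^*)\in\mathcal T\quad\text{and}\quad V^*\in\mathcal V\qquad\text{almost surely on }\{\chi=1\}. \tag{22}$$

Let $(g,\delta^\circ,v,1)$ lie in the support of the limit law, and fix $\gamma>0$. Let $E^\circ$ be the part of $F$ on which $(G^{(n)},\delta,V)$ is at distance less than $\gamma$ from $(g,\delta^\circ,v)$. This event is $\Omega$-measurable, and $\liminf P(E^\circ)>0$. Hence (18) gives $\operatorname{dist}(v,\mathcal V)\le\gamma$.

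By (21), Lemma 9 also applies to $E:=E^\circ\cap\{A_j\le\delta_j\text{ for all }j\}$. From (2), (12) and (13), we obtain
$$z+\frac1{\sqrt n}\big(\mathbb E'G^{(n)},\ \ell+o(1),\ \delta^\circ+\gamma\mathbf 1+o(1)\big)\in\mathcal C,\qquad|\mathbb E'G^{(n)}-g|\le\gamma.$$
The vector in parentheses therefore lies in $\mathcal T$. Since $\mathcal T$ and $\mathcal V$ are closed, letting $n\to\infty$ and then $\gamma\to0$ proves (22).

Finally, bound $\pi_j$ by one for the free layers and use (20) for the others. This gives
$$P_{\rm s}\le(L+2)\eta+o(1)+\mathbb E\Big[1_F\prod_{j\text{ not free}}\Phi_{V_j}(\Lambda_j-\delta_j)\Big].$$
The integrand is bounded and upper semicontinuous. By the portmanteau theorem, (22) and (8), the limit superior of the expectation is at most $\mathbb E\,s_\ell(G)\le\Psi(\ell)$. This proves (17). Letting $\eta\to0$ completes the proof of Theorem 1. ∎

## VI. Conclusion

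For finite-alphabet memoryless sources and distortion levels above their minima, we determined the second-order region of multi-layer SR under strong-sense perfect perception, at every common randomness rate. The region depends on a coupling of type fluctuations chosen by the encoder and on independent noise introduced by the decoders. Our analysis concerns the joint excess-distortion probability and leaves an $o(\sqrt n)$ remainder. It does not cover separate excess-distortion constraints, third-order terms or continuous alphabets.

## Appendix

### A. Proof of Corollary 2

When $R_{\rm c}=\infty$, every layer is noiseless or free. If $s_\ell(g)>0$, then some $(g,\ell,\delta)\in\mathcal T$ has $\delta_j\le0$ for every layer that is not free. Within $\mathcal T$, any $\delta_j$ may be increased, and the free ones may be decreased. Hence $(g,\ell,0)\in\mathcal T$. Conversely, this inclusion gives $s_\ell(g)=1$ by (8). This proves (5).

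Now let $L=1$. Mixing an optimal transport plan with a little of $\psi_0\times\psi_1$ gives a strictly positive coupling with distortion below $D_1$. The function $x\log x$ is strictly convex and has infinite slope at zero, so the minimizer $P^*$ is unique and strictly positive. Lagrange multipliers give (6) with $\theta\ge0$. The product coupling is infeasible, so $\theta>0$ and $P^*$ has distortion $D_1$.

By data processing, we may take $U_1=X_1$. For a joint law $Q$ with marginals $q_0,q_1$, substituting (6) gives
$$C_{01}=R_1+\sum_{i=0}^1\langle f_i,q_i-\psi_i\rangle-\theta(\mathbb E_Q\Delta_1-D_1)+D(Q\|P^*)-D(q_1\|\psi_1). \tag{23}$$
Along a segment $z+t(z'-z)$ in $\mathcal C$, the last term is $O(t^2)$. Hence every $(g,\ell_1,\delta_1)\in\mathcal T$ satisfies $\sum_i\langle f_i,g_i\rangle\le\ell_1+\theta\delta_1$.

Conversely, $\Delta_1$ is not of the form $a(x)+b(y)$, because $D_1^{\min}<\Delta_1(\psi_0,\psi_1)$. So, for any $g$, there is a signed matrix $H$ with marginals $g_0,g_1$ and $\langle H,\Delta_1\rangle=0$. For $Q=P^*+tH$, both divergences in (23) are $O(t^2)$. Therefore
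$$(g,\ell_1,0)\in\mathcal T\iff\langle f_0,g_0\rangle+\langle f_1,g_1\rangle\le\ell_1.$$

Every coupling of the scalars $\langle f_i,G_i\rangle\sim\mathcal N(0,\sigma_i^2)$ lifts to a coupling of the vectors. Makarov [22] and Rüschendorf [23] showed that the maximum of $\Pr\{Y_0+Y_1\le x\}$, over couplings of distribution functions $F_0$ and $F_1$, equals $\inf_a[F_0(a)+F_1(x-a)]$. This gives (7).

In the symmetric case, uniqueness makes $P^*$ symmetric. Thus $f_0-f_1$ is constant and $\sigma_0=\sigma_1$. Formula (7) then equals $\min\{1,2\Phi(\ell_1/(2\sigma_0))\}$ if $\sigma_0>0$, and $1\{\ell_1\ge0\}$ otherwise. ∎

### B. Proof of Corollary 3

At level $D_j$, the law $P^*$ has diagonal entries $1-\rho-D_j/2$ and $\rho-D_j/2$. Hence $f_i(1)-f_i(0)=\kappa(D_j)$ for $i=0,1$. The encoder and decoder $j$ form a one-layer code with $M_1\cdots M_j$ messages, so Corollary 2 gives the converse.

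For achievability, we perturb the cascade of [8, Appendix A]. Fix real numbers $a,a'$. Let $P_j^t$ be the unique $2\times2$ joint law with marginals ${\rm Bern}(\rho+ta)$ and ${\rm Bern}(\rho+ta')$ and Hamming distortion $D_j$. At $t=0$ these matrices are invertible, and
$$(P_{j+1}^0)^{-1}P_j^0=\mu_jI+(1-\mu_j)\mathbf 1P_X^{\mathsf T},\qquad\mu_j=\frac{D_{\max}-D_j}{D_{\max}-D_{j+1}}\in(0,1).$$
For small $t$, the matrix $(P_{j+1}^t)^{-1}P_j^t$ still has positive entries. Its rows sum to one because $P_j^t\mathbf 1=P_{j+1}^t\mathbf 1$. Thus there is a Markov chain $X_0-X_L-\dots-X_1$ with $(X_0,X_j)\sim P_j^t$.

With $U_j=X_j$, identity (23) gives $C_{0j}=R_j+t\kappa(D_j)(a+a')+O(t^2)$. Consequently, $z\in\mathcal C$, and $(g,\ell,0)\in\mathcal T$ whenever
$$g_1=\dots=g_L\qquad\text{and}\qquad g_0(1)+g_1(1)\le\min_j\ell_j/\kappa(D_j).$$
Take $G_1=\dots=G_L$ in (5), and couple $G_0$ and $G_1$ optimally as in Appendix A. Then
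$$\Psi(\ell)\ge\min\Big\{1,\ \min_j2\Phi\Big(\frac{\ell_j}{2\kappa(D_j)\sqrt{\rho(1-\rho)}}\Big)\Big\},$$
which matches the converse. ∎

### C. Proof of Corollary 4

For any test channel, put $a:=\mathbb E[X_0|U^j]$ and $b:=\mathbb E[X_j|U^j]$. Then
$$C_{0j}=\mathbb E\iota(a),\quad C_{jj}=\mathbb E\iota(b),\quad1-2d_j=\mathbb E[ab],\quad v_j=\tfrac14\mathbb E[(1-a^2)(1-b^2)].$$
The function $\iota(a)=\sum_{k\ge1}a^{2k}/(2k(2k-1))$ is increasing and strictly convex in $a^2$. The Cauchy–Schwarz and Jensen inequalities give
$$1-2d_j\le\alpha(C_{0j})\,\alpha(C_{jj}).$$
For $\nu\in\mathcal M$, equality forces $|a|=\alpha_j$ and $|b|=\beta_j$ almost surely. Hence $v_j=(1-\alpha_j^2)(1-\beta_j^2)/4$. Since $\iota'=\operatorname{artanh}$, differentiating the bound shows that $-2\delta_j\le m_j(\ell)$ on $\mathcal T$.

For the reverse direction, take a binary symmetric Markov chain $U_1-\dots-U_L-X_0$ with $\mathbb E[U_jX_0]=\alpha_j$. Obtain $X_j$ from $U_j$ through a symmetric channel of correlation $\beta_j$. For $i\ge j$,
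$$\mathbb E[X_i|U^j]=(\beta_i\alpha_j/\alpha_i)\,U_j.$$
The function $\alpha$ is concave, and hence log-concave, so $\beta_i/\alpha_i\le\beta_j/\alpha_j$. All the rate constraints therefore hold, and this test channel realizes $z$. The same construction at the rates $R+t\ell$ gives $(0,\ell,-m(\ell)/2)\in\mathcal T$.

Next add arbitrary constants of order $t$ to $\mathbb E[X_0|U^L]$ and to each $\mathbb E[X_j|U^j]$. This moves the marginals in any desired direction. By symmetry, each $C_{ij}$ and $d_j$ changes by $O(t^2)$. Thus $(g,0,0)\in\mathcal T$ for all $g$, and $s_\ell$ is constant and equal to the stated product. ∎

### D. Proof of Lemma 5

Placing a time-sharing variable in $U_1$ mixes profiles linearly. Each coordinate of a profile is, for some depth $j$, the mean of a continuous function of $(P_{X_0|U^j},P_{X_j|U^j},\dots,P_{X_L|U^j})$.

For $j=1,\dots,L$ in turn, and for each $u^{j-1}$, apply Carathéodory's theorem to $P_{U_j|U^{j-1}=u^{j-1}}$, keeping all later kernels fixed. With at most $c$ atoms we can preserve the conditional marginals of $X_0,X_j,\dots,X_L$ given $u^{j-1}$, together with the conditional means of all the functions of depth at least $j$. The profile is unchanged. Relabel the atoms separately for each $u^{j-1}$. The set of profiles is then a continuous image of a compact set, which proves the first two assertions.

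For the third, the optimal transport cost is continuous in the marginals. For $q$ near $\psi$, glue optimal couplings of $(q_0,q_j)$ along $X_0$, and take $U_1=(X_0,\dots,X_L)$. The distortions stay a fixed amount below $D'$, and every $C_{ij}$ is at most $c_0-1$.

For the fourth, restrict $\delta$ in (4) to $[-B,B]^L$. The resulting function of $g$ is upper semicontinuous, by compactness and the closedness of $\mathcal T$. It converges uniformly to $s_\ell$ as $B\to\infty$, because $\mathcal V$ is bounded and $\mathcal T$ is closed under increasing $\delta$. ∎

### E. Proof of Lemma 6

Suppose that layer $j$ is neither tight nor noiseless. Time sharing gives $\nu\in\mathcal M$ with $C_{jj}(\nu)<R_j+R_{\rm c}$ and $v_j(\nu)>0$.

Let $Y$ equal $X_j$ with probability $\theta>0$ and be an erasure otherwise, with the erasure independent of everything else. Replacing $U_j$ by $(U_j,Y)$ gives another test channel $\nu_0$. Given $U^j$, the variable $Y$ is independent of $(U^L,(X_i)_{i\ne j})$. Among the marginals, divergences and distortions, only $C_{jj}$ changes, and it grows by at most $\theta\log|\mathcal X_j|$. Fix $\theta$ small enough that $\nu_0\in\mathcal M$.

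Put $\Gamma:=\Delta_j(X_0-P_{X_0|U^j},\,Y-P_{X_j|U^j})$ when $Y$ is not erased, and $\Gamma:=0$ otherwise. Then
$$\mathbb E[\Gamma|U^L,X_0]=0,\qquad\mathbb E[\Gamma|U^j,Y]=0.$$
For small $t>0$, obtain $\nu_t$ by multiplying the law of $(U^L,Y,X_0)$ by $1-t\Gamma$ and keeping the output kernels. The two identities show that the laws of $(U^L,(X_i)_{i\ne j})$ and of $(U^j,Y,X_j)$ do not change.

Hence the marginals are unchanged, as are $d_i$ for $i\ne j$ and $C_{ik}$ for $i=j$ or $k<j$. Each remaining $C_{ik}$ grows by
$$I_{\nu_t}(X_i;Y|U^k)\le D(\nu_t\|\nu_0)=O(t^2).$$
The distortion $d_j$ decreases by $t\,\mathbb E[\Gamma\Delta_j(X_0,X_j)]=t\theta v_j(\nu)$. Dividing by $t$ and letting $t\to0$ shows that layer $j$ is free. ∎

### F. Proof of Lemma 7

We use a constant-composition version of the likelihood encoder [24], with layered soft covering and a maximal-coupling correction as in [8].

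#### 1) Codebook and auxiliary law

For each $(k,s_1)$, independently draw $U_1^n$ uniformly from its type class. For each $(k,s^j)$ with $j\ge2$, independently draw $U_j^n$ uniformly from its conditional type class given its ancestors.

Under the auxiliary law, $(K,S^L)$ is uniform. Given these indices, $X_0^n$ is uniform on its conditional type class given all $L$ selected codewords. Independently, each $X_j^n$ is uniform on its conditional type class given the first $j$ codewords.

#### 2) Marginal laws

Let $Q$ be the auxiliary law of $X_i^n$, conditioned on $K=k$ if $i=0$. Let $a_0$ be the size of the type class of $\tau_i^{(n)}$. Let $w_j$ be the uniform law on the conditional type class of $X_i$ given the codewords up to depth $j$, and let $a_j$ be the size of that class.

The law $Q$ is the average of $w_m$ over the nodes of depth $m$, where $m=L$ for $i=0$ and $m=i$ otherwise. By permutation symmetry, for $j\le m$ and $x^n$ in the type class, the mean of $w_m(x^n)$ given the first $j$ codewords is $w_j(x^n)$. Moreover,
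$$\mathbb E\,w_j(x^n)=1/a_0,\qquad\mathbb E\,w_j(x^n)^2=1/(a_0a_j).$$
Two independent uniform nodes have their last common ancestor at depth $j$ with probability at most $1/M_{ij}$. Nodes without a common ancestor have independent codewords. Consequently,
$$\mathbb E\,\chi^2(Q\|{\rm Unif})\le\sum_{j\le m}\frac{a_0}{a_jM_{ij}}\le n^{O(1)}\sum_{j\le m}\frac{e^{nI(X_i;U^j)}}{M_{ij}}\to0.$$
Fix codebooks for which all $L+1$ total variation distances tend to zero, where the distance for $i=0$ is averaged over $k$.

#### 3) Distortion

We use the combinatorial central limit theorem [25], [26]. Let $(a_{st})$ be an $m\times m$ array, $m\ge2$, with uniformly bounded entries and zero row and column sums, and let $\pi$ be a uniform permutation. Then $\sum_ta_{t\pi(t)}$ has mean zero and variance $\sum_{s,t}a_{st}^2/(m-1)$. It is asymptotically normal as $m\to\infty$ if this variance is at least a positive constant times $m$.

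Condition on the selected codewords and on $X_0^n$. The reconstructions are then independent. For layer $j$, group the positions by the value $u$ of $U^j$. Let $n_u$ be the size of a group, and let $p_u,q_u$ be the types of $X_0^n,X_j^n$ on it. Exactly,
$$n\big(\Delta_j^{(n)}-d_j(\nu_n)\big)=\sum_u\ \sum_{t\text{ in group }u}\Delta_j(X_{0,t}-p_u,\,X_{j,t}-q_u).$$
The inner sums are independent permutation statistics of the above form, and their laws depend only on $\nu_n$. Their variances are $n_u\sum_xp_u(x)h_j(x,p_u,q_u)+O(1)$.

Along any subsequence on which these variances divided by $n$ converge, each inner sum is either asymptotically normal or $o(\sqrt n)$ in probability. Hence $\sqrt n(\Delta_j^{(n)}-d_j(\nu_n))$ converges in law to $\mathcal N(0,v_j)$. Because of the margin $\gamma'$, the auxiliary success probability has limit inferior at least $\prod_j\Phi_{v_j}(-\delta_j)$, including when some $v_j=0$.

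#### 4) The code

The encoder draws $S^L$ from its auxiliary conditional law given $(X_0^n,K)$, acting arbitrarily where that law is undefined. The decoders act as under the auxiliary law. By Step 2 with $i=0$, the resulting joint law is within $o(1)$ of the auxiliary law in total variation. By Step 2 with $i\ge1$, each output is within $o(1)$ of uniform on its type class.

Each decoder then passes its output through a maximal coupling with that uniform law. The output laws become exact, and the success probability changes by $o(1)$. ∎
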